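# Instance-Optimal Rates for Bandit Control Beyond Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit non-stochastic control admits $\tilde O(\sqrt T)$ regret when the costs are smooth and strongly convex. Many objectives, however, are curved in some directions and flat in others. Sun and Lu (2024) asked what the minimal assumption for the $\sqrt T$ rate is.

We determine the minimax regret separately for each known linear system and each curvature matrix $H\succeq0$, for costs whose Hessians are comparable to $H$. Let $\tau(\varepsilon)$ be the closed-loop time constant of the linear-quadratic regulator with weight $H+\varepsilon I$. Up to factors polynomial in $\log T$ and the standard problem parameters, the minimax regret is $\sup_{0<\varepsilon\le1}\min\{\varepsilon T,\tau(\varepsilon)/\varepsilon\}$. A single controller attains it without knowing $H$. For a fixed system, the rate is always $\sqrt T$ or one of $T^{3/5},T^{5/9},T^{7/13},\dots$, according to the invariant zeros on the unit circle. For smooth costs we obtain a necessary and sufficient condition for $\sqrt T$ regret. For the usual regulator weights, this condition is the existence of a stabilizing solution of the Riccati equation.

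## 1 Introduction

Linear-quadratic theory does not require a penalty on every coordinate of the state. A semidefinite weight is enough if it detects the right modes of the system. This paper develops the corresponding theory for control with unknown, changing, non-quadratic costs. The system is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0. \tag{1}$$

In round $t$ the controller sees $y_t$, chooses $u_t$, and learns only the number $c_t(x_t,u_t)$. An adversary selects the disturbances $w_t,e_t$ and the convex costs $c_t$. Performance against a policy class $\Pi$ is measured by

$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(x_t,u_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(x_t^\pi,u_t^\pi). \tag{2}$$

Cassel and Koren (2020) proved $\tilde O(T^{2/3})$ regret for smooth convex costs. With strong convexity, $\tilde O(\sqrt T)$ was obtained for quadratics by Suggala et al. (2024) and for general smooth costs by Sun and Lu (2024). The latter left open the minimal assumption for this rate. Ordinary objectives fall outside their theorem, such as a quadratic effort penalty together with a linear price on the state. So we ask:

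> *For a given system, and given directions in which the costs are curved, what is the optimal regret, and when is it $\sqrt T$?*

The answer can be read off from a linear-quadratic regulator (LQR). For a weight $Q\succ0$ on $(x,u)$, let $\tau(Q)$ be the reciprocal of the distance from the optimal closed-loop poles to the unit circle. Define

$$\Psi_T(H)=\sup_{0<\varepsilon\le1}\ \min\Big\{\varepsilon T,\ \frac{\tau(H+\varepsilon I)}{\varepsilon}\Big\}. \tag{3}$$

We prove the following. The lower bounds assume that there are at least two outputs or only one input.

- **Upper bound.** One controller, which is not told $H$, has expected regret $\tilde O(\Psi_T(H))$ whenever $H\preceq\nabla^2c_t\preceq\beta H$ (Theorem 6).
- **Lower bound.** On each system and for each $H$, every controller can be forced to have regret $\tilde\Omega(\Psi_T(H))$, even if it knows $H$ (Theorem 7).
- **All possible rates.** For a fixed system and $H$, we have $\Psi_T(H)\asymp T^{\frac12+\frac1{8k+2}}$. Here $k$ is the smallest order of an invariant zero on the unit circle, and $k=\infty$ if there is none (Theorem 9).
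- **The minimal curvature.** For smooth costs with $\nabla^2c_t\succeq H$ and injective $B$, the rate $\sqrt T$ is attainable exactly when $H$ penalizes every steady or oscillating motion of the system (Corollary 10).

| | Costs | Regret |
|---|---|---|
| Cassel and Koren (2020) | convex, smooth | $\tilde O(T^{2/3})$ |
| Suggala et al. (2024) | strongly convex, quadratic | $\tilde O(\sqrt T)$ |
| Sun and Lu (2024) | strongly convex, smooth | $\tilde O(\sqrt T)$ |
| This work | Hessian comparable to an unknown $H\succeq0$ | $\tilde\Theta(\Psi_T(H))$, for each system and each $H$ |

**Table 1.** Guarantees under bandit feedback and adversarial disturbances.

### 1.1 Technical Overview

1. **Flat directions call for slow exploration.** Consider an integrator with a quadratic effort penalty. At a cost of $\varepsilon$ per round, the state can be moved by a constant, but this takes $\varepsilon^{-1/2}$ rounds. Meanwhile the adversary can let the level of the cost drift. We show that on a general system the relevant time is $\tau(H+\varepsilon I)$.

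2. **The gradient is estimated in state-control space.** Earlier algorithms perturb the policy and estimate the gradient of a loss with memory. We add a Gaussian trajectory of the system and estimate $\nabla c_t$ itself. Memory then causes negligible bias, whether or not $c_t$ is quadratic.

3. **The noise resonates at the closed-loop poles.** We drive the LQR closed loop with noise whose spectrum has a peak at each pole. Bernstein's inequality for rational functions shows that this one process explores every frequency as well as its energy budget allows, up to dimension factors. It decorrelates in $\tilde O(\tau)$ rounds.

4. **Curvature is learned along the way.** Exploring at level $\varepsilon$ for $\tilde O(\tau/\varepsilon^2)$ rounds reveals enough about $H$ to design the noise for level $\varepsilon/2$.

### 1.2 Related Work

Non-stochastic control was introduced by Agarwal et al. (2019), and our policy class is that of Simchowitz et al. (2020). Besides the papers in Table 1, bandit feedback was studied by Gradu et al. (2020) and Sun et al. (2023).

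The condition $H\preceq\nabla^2c\preceq\beta H$ is the $\kappa$-convexity of Suggala et al. (2024). Sun and Lu (2024) derive it for the induced policy losses from strong convexity of the costs. They also use an invertibility condition of Simchowitz (2020), which in our terms excludes zeros on the unit circle. The present work starts from dropping that condition. The $\tilde\Omega(T^{2/3})$ bound of Suggala et al. concerns general losses with memory chosen adaptively, which is a different model.

Our update is a delayed form of the Semi-ONS method of Simchowitz (2020), a variant of online Newton step (Hazan et al., 2007). Comparing cumulative covariances in the frequency domain also comes from his work. One-point gradient and Hessian estimators appear in Flaxman et al. (2005), Lattimore and György (2023), and Suggala et al. (2024). Our lower bound hides a signal under correlated noise, following Cesa-Bianchi et al. (2013) and Dekel et al. (2014). It charges information to quadratic cost, following Shamir (2013).

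Sums of Poisson kernels, which form our noise spectrum, occur in variance formulas for system identification (Ninness et al., 1999). The fractional-power motion of LQR poles behind Theorem 9 is a classical phenomenon (Kwakernaak and Sivan, 1972), and we prove the version we need. Instance-dependent regret has been studied for unknown dynamics with a known cost (Simchowitz and Foster, 2020; Liu, 2026). We know of no earlier characterization of this kind for bandit costs.

## 2 Preliminary

### 2.1 Non-stochastic control with bandit feedback

**Assumption 1 (Stabilized dynamics).** The controller knows $A,B,C$ and a gain $K$, all of norm at most $\kappa$. For some $\gamma\in(0,1]$, the matrix $A_K=A+BKC$ satisfies $\|A_K^i\|\le\kappa(1-\gamma)^i$ for all $i\ge0$.

**Assumption 2 (Oblivious adversary).** The costs and disturbances are fixed in advance, and $\|w_t\|,\|e_t\|\le1$.

Write $z_t=(x_t,u_t)$ and $v_t=u_t-Ky_t$. Let $z_t^K$ and $y_t^K$ denote the values obtained with $v\equiv0$. Then

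$$z_t=z_t^K+\sum_{i=0}^{t-1}G^{[i]}v_{t-i},\qquad G^{[0]}=\begin{bmatrix}0\\I\end{bmatrix},\quad G^{[i]}=\begin{bmatrix}I\\KC\end{bmatrix}A_K^{i-1}B\quad(i\ge1). \tag{4}$$

We call the sum in (4) the *response* to $v$. By (4) the controller can compute $y_t^K$, whose norm is at most $R_y=1+\kappa^2(1+\kappa^2)/\gamma$.

**Definition 1 (DRC).** The class $\Pi$ of disturbance response controllers consists of the policies $v_t=\sum_{j<m}M^{[j]}y^K_{t-j}$ with $\sum_j\|M^{[j]}\|\le R_{\mathcal M}$, where $m,R_{\mathcal M}\ge1$. Stacking the entries of $M$, we write $v_t=Y_t\theta$, with $\theta$ in a convex compact set $\mathcal K\ni0$.

**Assumption 3 (Bounded actuation).** The controller must keep $\|v_t\|\le R_v$, where $R_v\ge1+R_{\mathcal M}R_y$.

By (4), every reachable $z_t$ has norm at most some $R_z$ that is polynomial in the parameters above.

**Definition 2 (Cost class).** For $0\preceq H\preceq H'$, the class $\mathcal C(H,H')$ consists of the $C^2$ functions $c$ on the ball $\|z\|\le R_z+2$ with
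$$|c(0)|\le1,\qquad\|\nabla c(0)\|\le1,\qquad H\preceq\nabla^2c(z)\preceq H'.$$

Costs may depend on the hidden state. A cost of the form $c_t(y,u)$ is the special case $c_t(Cx+e_t,u)$. The two models agree, up to scaling, when $C$ is injective.

### 2.2 Harmonics and the linear-quadratic regulator

**Definition 3 (Harmonics).** A complex vector $z=(x,u)$ is a *harmonic* if $Ax+Bu=\omega x$ for some $|\omega|=1$. We write $Q_1\preceq_{\rm h}Q_2$ if $z^*Q_1z\le z^*Q_2z$ for every harmonic $z$. For $\beta\ge1$, a pair $(H,H')$ is *$\beta$-matched* if
$$0\preceq H\preceq I,\qquad H\preceq H'\preceq\beta I,\qquad H'\preceq_{\rm h}\beta H.$$

The main example of a matched pair is $(H,\beta H)$.

Let $G(s)=\sum_iG^{[i]}s^i$ and $D=[-KC\ \ I]$. The harmonics at $\omega$ are exactly the vectors $z=G(\bar\omega)v$, and then $v=Dz$. By Parseval's identity, the response $\delta$ to any finitely supported input satisfies

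$$Q_1\preceq_{\rm h}Q_2\quad\Longrightarrow\quad\sum_t\|\delta_t\|_{Q_1}^2\le\sum_t\|\delta_t\|_{Q_2}^2. \tag{5}$$

We use standard LQR facts (Lancaster and Rodman, 1995). For $Q\succ0$, the minimum of $\sum_t\|z_t\|_Q^2$ over noiseless trajectories starting at $x$ is $x^\top Xx$. It is attained by a feedback $u=Fx$ for which $A_F=A+BF$ is stable. With $\Omega=Q_{uu}+B^\top XB$ and $Pz=\Omega^{1/2}(u-Fx)$,

$$\|z\|_Q^2+\|Ax+Bu\|_X^2=\|x\|_X^2+\|Pz\|^2. \tag{6}$$

Comparison with the feedback $u=KCx$ gives $\|X\|=O(\|Q\|)$. Then (6) gives $\|P\|^2=O(\|Q\|)$.

**Definition 4 (Time constant).** $\tau(Q)=1/(1-\max_i|\mu_i|)$, where $\mu_1,\dots,\mu_{d_x}$ are the eigenvalues of $A_F$.

Scaling $Q$ does not change $\tau(Q)$. Taking $Q=I$ and $u=Fx$ in (6) shows that $\tau(I)\le2\|X\|=O(1)$. Since $\tau\ge1$, we always have $\Psi_T(H)\ge\sqrt T$.

The closed-loop transfer function is
$$E(s)=\left(\begin{bmatrix}0\\I\end{bmatrix}+s\begin{bmatrix}I\\F\end{bmatrix}(I-sA_F)^{-1}B\right)\Omega^{-1/2}.$$
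Its entries are polynomials of degree at most $d_x$ divided by $\prod_i(1-\mu_is)$. For $|s|=1$, the vector $E(s)\nu$ is a harmonic and $PE(s)\nu=\nu$. The identity $Ax+Bu=A_Fx+B\Omega^{-1/2}Pz$ and (6) give, respectively,

$$z=E(1/\mu)Pz\quad\text{if } Ax+Bu=\mu x\text{ and }\mu\notin\{0,\mu_1,\dots,\mu_{d_x}\}, \tag{7}$$

$$\|z\|_Q=\|Pz\|\quad\text{for every harmonic }z. \tag{8}$$

### 2.3 Notations

The *problem parameters* are the dimensions $d_x,d_u,d_y$ and $m,\kappa,1/\gamma,R_{\mathcal M},R_v,\beta$. The symbols $O$ and $\lesssim$ hide factors polynomial in them, and a tilde also hides powers of $\log T$. None of these factors depends on $H$. In statements about a *fixed* system and $H$, the constants may depend on both.

We write $\|z\|_Q^2=z^*Qz$, $\Sigma^+$ for the pseudoinverse, and $\oint$ for the average over the unit circle. The norm $\|f\|_\infty$ is the maximum of $|f|$ on that circle. The map $\mathrm{clip}$ is projection onto the unit ball, and $\mathrm{Proj}^V_{\mathcal K}$ is projection onto $\mathcal K$ in the norm $\|\cdot\|_V$. Throughout, $T\ge3$.

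## 3 Instance-Optimal Bandit Control

### 3.1 The algorithm

**Definition 5 (Resonant noise).** Fix $Q\succ0$, $\sigma>0$ and $L\in\mathbb N$. On the unit circle let
$$S(s)=\sum_{i=1}^{d_x}\frac{1-|\mu_i|^2}{|1-\mu_is|^2}.$$
By the Fejér–Riesz theorem, $S=|\varphi|^2$, where $\varphi$ is a real polynomial of degree less than $d_x$ divided by $\prod_i(1-\mu_is)$. Write $\Gamma(s)=\varphi(s)E(s)=\sum_{i\ge0}\Gamma^{[i]}s^i$. The *resonant noise* is
$$N_t=\sigma\sum_{i=0}^{L-1}\Gamma^{[i]}\zeta_{t-i},\qquad(\zeta_t)_{t\in\mathbb Z}\text{ i.i.d. }\mathcal N(0,I_{d_u}).$$
We denote its covariance by $\Sigma$.

Let $\Lambda=C_\star\log T$, where $C_\star$ is a sufficiently large polynomial in the problem parameters.

> **Algorithm 1: Bandit control with resonant exploration**
>
> **Input:** the system, the gain $K$, the problem parameters, and $T$.
>
> Set $Q_0=I$. For stages $j=0,1,\dots$, until round $T$ has been played:
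>
> 1. Let $t_0$ be the current round. Set $\varepsilon=2^{-j}$, $Q=Q_j$, $\sigma^2=\varepsilon/\Lambda$, $L=\lceil\Lambda\tau(Q)\rceil$ and $n=\lceil\Lambda^4/\varepsilon^2\rceil$.
> 2. Draw fresh resonant noise for $(Q,\sigma,L)$. Set $V_0=(L/\varepsilon)I$ and $\theta_0=\theta_1=\theta_2=0$. Write $G_t=\sum_{i=0}^{t-t_0}G^{[i]}Y_{t-i}$.
> 3. For $b=0,\dots,n$, let $I_b$ be the next block of $L$ rounds. For $t\in I_b$, play $v_t=Y_t\theta_b+\mathrm{clip}(DN_t)$ and observe $c_t(z_t)$. If $b\ge1$, then at the end of the block set
> $$\hat g_b=\sum_{t\in I_b}c_t(z_t)\,G_t^\top\Sigma^+N_t,\qquad V_b=V_{b-1}+\frac1{2\beta}\sum_{t\in I_b}G_t^\top QG_t,$$
> $$\theta_{b+2}=\mathrm{Proj}^{V_b}_{\mathcal K}\big(\theta_{b+1}-V_b^{-1}\hat g_b\big).$$
> 4. With $\mathcal T=I_1\cup\dots\cup I_n$, let $\hat H=\frac1{nL}\sum_{t\in\mathcal T}c_t(z_t)\,\Sigma^+(N_tN_t^\top-\Sigma)\Sigma^+$.
> 5. Choose $0\preceq\tilde H\preceq\beta I$ to minimize $\|\Sigma^{1/2}(\tilde H-\hat H)\Sigma^{1/2}\|$. Set $Q_{j+1}=\tilde H+\frac\varepsilon2I$.

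Each of the $O(\log T)$ stages solves one Riccati equation, one scalar spectral factorization and one semidefinite program.

**Theorem 6 (Regret guarantee).** Under Assumptions 1–3, let $(H,H')$ be any $\beta$-matched pair and let $c_t\in\mathcal C(H,H')$ for all $t$. Then Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}_T]\le\tilde O\big(\Psi_T(H)\big).$$

For bounded costs that are strongly convex and smooth in $(y,u)$, the matrix $H$ is a multiple of $\mathrm{diag}(C^\top C,I)$. On harmonics, $\|z\|\lesssim\|Dz\|\lesssim\|(Cx,u)\|$. Lemma 12 below then gives $\tau(H+\varepsilon I)=O(1)$, and we recover the $\tilde O(\sqrt T)$ rate of Sun and Lu (2024).

### 3.2 Proof Sketch

The full proof is in Appendix A.

**Step 1: the noise is cheap and informative.** Resonant noise satisfies $\mathrm{tr}(Q\Sigma)\le\sigma^2d_xd_u$ and $\sigma^2\Sigma^+\preceq_{\rm h}20Q$. The first inequality bounds the cost of exploring. The second bounds the variance of the estimator by the curvature that the Newton step collects.

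**Step 2: one stage.** If $Q$ is comparable to $H+\varepsilon I$ on harmonics, the stage has regret $\tilde O(\varepsilon nL+L/\varepsilon)=\tilde O(\tau(Q)/\varepsilon)$. With high probability, the next weight has the same property at level $\varepsilon/2$.

**Step 3: summing the stages.** A stage lasts at least $\tau(Q)/\varepsilon^2$ rounds. So the algorithm only reaches levels with $\tau(Q)/\varepsilon\lesssim\varepsilon T$, and each of these contributes $\tilde O(\Psi_T(H))$.

## 4 Minimax Regret for Each System

**Theorem 7 (Lower bound).** Fix a system satisfying Assumption 1 with $d_y\ge\min\{2,d_u\}$, and a matrix $0\preceq H\preceq I$. Let $T\ge T_0$, where $T_0$ is polynomial in the problem parameters. For every randomized controller obeying Assumption 3, there are disturbances and costs $c_t\in\mathcal C(H,H)$, obeying Assumption 2, for which
$$\mathbb E[\mathrm{Regret}_T]\gtrsim\Psi_T(H)/\log T.$$

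The proof is in Appendix B. To evaluate $\Psi_T(H)$, consider the Rosenbrock matrix
$$\mathcal R(\omega)=\begin{bmatrix}[\,A-\omega I\quad B\,]\\H^{1/2}\end{bmatrix}.$$
Its Smith form is $\mathcal R=U\begin{bmatrix}\mathrm{diag}(p_i)\\0\end{bmatrix}V$. Here $U,V$ are polynomial matrices with polynomial inverses, and $p_1,\dots,p_{d_x+d_u}$ are polynomials, some possibly zero.

**Definition 8 (Zeros on the circle).** A *unit-circle zero of order $k\ge1$* is a point $|\omega|=1$ that is a root of multiplicity exactly $k$ of some nonzero $p_i$. Let $k(H)$ be the smallest order that occurs, with $k(H)=\infty$ if there is no such zero.

**Theorem 9 (All possible rates).** Fix a system satisfying Assumption 1 and a matrix $0\preceq H\preceq I$, and let $k=k(H)$. Then, uniformly over $\varepsilon\in(0,1]$ and $T$,
$$\tau(H+\varepsilon I)\asymp\varepsilon^{-1/(2k)},\qquad\Psi_T(H)\asymp T^{\frac12+\frac1{8k+2}}.$$
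If $d_y\ge\min\{2,d_u\}$, the minimax regret for every matched class $\mathcal C(H,H')$ is therefore $\tilde\Theta\big(T^{\frac12+\frac1{8k+2}}\big)$.

When $H=\mathrm{diag}(H_x,H_u)$ with $H_u\succ0$, the zeros and their orders are given by the Jordan blocks of $A$ on the subspace that is unobservable through $H_x$. A chain of $k$ integrators with only an effort penalty thus has $k(H)=k$, so every rate in Theorem 9 occurs.

Table 2 shows that adding curvature can make the problem harder. The reason is that curvature also raises the price of exploration.

| Coordinates in which the cost is curved | $k(H)$ | Minimax rate |
|---|---|---|
| none | $\infty$ | $T^{1/2}$ |
| force | $2$ | $T^{5/9}$ |
| force and velocity | $1$ | $T^{3/5}$ |
| force, velocity and position | $\infty$ | $T^{1/2}$ |

**Table 2.** A fully observed point mass, with $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, $B=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and diagonal $H$.

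Theorems 6 and 7 are non-asymptotic, so they also cover zeros near the circle. For example, take the scalar system $A=1-\delta$, $B=C=1$ with $H=\mathrm{diag}(\alpha,1)$, where $\delta\in[0,\frac12]$ and $\alpha\in[0,1]$. The closed-loop pole solves $(1-\mu)^2/\mu=(\delta^2+\frac{\alpha+\varepsilon}{1+\varepsilon})/(1-\delta)$. Hence, uniformly in $\alpha$ and $\delta$,
$$\Psi_T(H)\asymp\min\Big\{T^{3/5},\ \sqrt{T/(\delta+\sqrt\alpha)}\Big\}.$$

Finally, we drop the matching condition and ask in which directions a smooth cost must be strongly convex.

**Corollary 10 (Minimal curvature for smooth costs).** Fix a system as in Theorem 7 with $B$ injective, and a matrix $0\preceq H\preceq I$. Consider the class $\mathcal C(H,I)$.

1. If $\ker H$ contains no nonzero harmonic, the minimax regret is $\tilde\Theta(\sqrt T)$.
2. Otherwise, the minimax regret is $\tilde\Omega(T^{3/5})$.

For $H=\mathrm{diag}(H_x,H_u)$ with $H_u\succ0$, the first case says that $A$ has no mode on the unit circle that is unobservable through $H_x$. This is the classical necessary and sufficient condition for the Riccati equation with weight $H$ to have a stabilizing solution (Lancaster and Rodman, 1995). Theorem 9 and Corollary 10 are proved in Appendix C.

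## 5 Conclusion

The regret of bandit control on a given system is governed by the time constants of its regularized LQR problems, and this regret can be attained without knowing the curvature.

The results concern known dynamics, bounded actuation and expected regret against an oblivious adversary. We have not optimized the polynomial factors. The lower bound uses costs that depend on the state, so costs restricted to a partial observation could be easier. For unmatched pairs $(H,H')$, Corollary 10 decides when $\sqrt T$ is attainable if $H'=I$, but we do not determine the exact rate in general.

## A Proof of Theorem 6

We first establish the properties of the noise, then analyze one stage, and finally sum over stages.

### A.1 Rational Functions and Resonant Noise

**Lemma 11 (Rational functions).** Let $r,\tau\ge1$ and $|\mu_1|,\dots,|\mu_r|\le1-1/\tau$. Let
$$f(s)=\frac{p(s)}{\prod_{i\le r}(1-\mu_is)}=\sum_jf_js^j,\qquad S(s)=\sum_{i\le r}\frac{1-|\mu_i|^2}{|1-\mu_is|^2},$$
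where $p$ is a complex polynomial of degree at most $r$. Then:

(a) $\|f\|_\infty^2\le3\pi\oint|f|^2S$.

(b) $\sum_{j\ge L}|f_j|^2\le9e^{-L/(2r\tau)}\sum_j|f_j|^2$.

(c) If $0<|\mu|<1$, $p(1/\mu)=0$ and $|f(|\mu|/\mu)|\ge\|f\|_\infty/\lambda>0$, then $1/(1-|\mu|)\le9r\lambda\tau$.

*Proof.* Let $\mathcal B(s)=\prod_i\frac{s-\bar\mu_i}{1-\mu_is}$. On the unit circle, $|\mathcal B|=1$ and $|\mathcal B'|=S$. The inequality of Li, Mohapatra and Rodriguez (1995) states that every such $f$ satisfies
$$|f'(s)|\le|\mathcal B'(s)|\,\|f\|_\infty\qquad(|s|=1).$$
The case where some $\mu_i=0$ follows by continuity.

Parametrize the circle by $\phi=\arg\mathcal B$, which has total length $2\pi r$. In this variable $f$ is $\|f\|_\infty$-Lipschitz. Integrating around a maximum point gives
$$2\pi\oint|f|^2S=\int|f|^2\,d\phi\ge\|f\|_\infty^2\int_{-1}^1(1-|\phi|)^2\,d\phi=\tfrac23\|f\|_\infty^2,$$
which is (a).

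Let $h=1/(2r\tau)$. Take $1\le|s|\le1+h$ and put $s_0=s/|s|$. Since $|s_0-\bar\mu_i|=|1-\mu_is_0|\ge1/\tau$,
$$|\mathcal B(s)|\le\Big(\frac{1+1/(2r)}{1-1/(2r)}\Big)^r\le3.$$
The function $f/\mathcal B$ is analytic on $|s|\ge1$, including at infinity. So its maximum and its $L^2$ mean over circles do not increase with the radius. It follows that $\sum_j|f_j|^2(1+h)^{2j}\le9\sum_j|f_j|^2$, which gives (b). It also follows that $|f|\le3\|f\|_\infty$ on $|s|\le1+h$.

For (c), put $s_1=1/\mu$ and $s_0=s_1/|s_1|$. If $|s_1|-1<h$, the Schwarz lemma on the disc of radius $h$ around $s_0$ gives
$$\|f\|_\infty/\lambda\le|f(s_1)-f(s_0)|\le4\|f\|_\infty(|s_1|-1)/h.$$
So $|s_1|-1\ge h/(4\lambda)$ in all cases. Hence $1/(1-|\mu|)=1+1/(|s_1|-1)\le9r\lambda\tau$. ∎

**Lemma 12 (Comparable weights).** Let $Q_1,Q_2\succ0$ satisfy $Q_1\preceq_{\rm h}\lambda Q_2$ and $Q_2\preceq_{\rm h}\lambda Q_1$, with $\lambda\ge1$. Then $\tau(Q_2)\le9d_x\lambda\,\tau(Q_1)$.

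*Proof.* We may assume $\tau(Q_2)>\tau(Q_1)$. Let $\mu$ be an eigenvalue of $A+BF_2$ of largest modulus, with eigenvector $x$, and let $z=(x,F_2x)$. Then $\mu$ is nonzero and is not an eigenvalue of $A+BF_1$. By (7), $z=E_1(1/\mu)\nu$ with $\nu=P_1z\ne0$. Scale so that $\|\nu\|=1$.

The vector function $P_2E_1(s)\nu$ vanishes at $s=1/\mu$. By (8), its norm on the circle lies in $[\lambda^{-1/2},\lambda^{1/2}]$. Apply Lemma 11(c) to its inner product with its own value at $|\mu|/\mu$. ∎

Let $N_t^\infty$ and $\Sigma_\infty$ be the noise and covariance of Definition 5 without the truncation at $L$.

**Lemma 13 (Resonant noise).** If $L\ge60d_x\tau(Q)\log T$, then:

(a) $0\preceq\Sigma_\infty-\Sigma\preceq T^{-10}\Sigma_\infty$.

(b) $\mathrm{tr}(Q_1\Sigma_\infty)\le\sigma^2d_xd_u$ whenever $Q_1\preceq_{\rm h}Q$.

(c) Every harmonic lies in the complex range of $\Sigma$, and $\sigma^2\Sigma^+\preceq_{\rm h}20Q$.

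*Proof.* For (a), fix a vector $\ell$ and apply Lemma 11(b), with $r=2d_x$, to each entry of $\ell^*\Gamma$.

For (b), Parseval's identity gives $\Sigma_\infty=\sigma^2\oint S\,EE^*$. On the circle, the $d_u$ columns of $E$ are harmonics of unit $Q$-norm, by (8). Also $\oint S=d_x$.

For (c), let $z$ be a harmonic at $\omega$ and put $\nu=Pz$. Then $z=E(\bar\omega)\nu$ and $\|\nu\|=\|z\|_Q$. For any complex $\ell$, Lemma 11(a) applied to $\ell^*E(s)\nu$ gives
$$|\ell^*z|^2\le3\pi\oint|\ell^*E\nu|^2S\le\frac{3\pi\|z\|_Q^2}{\sigma^2}\,\ell^*\Sigma_\infty\ell\le\frac{20\|z\|_Q^2}{\sigma^2}\,\ell^*\Sigma\ell.$$
Taking $\ell\in\ker\Sigma$ proves the first claim. Taking $\ell=\Sigma^+z$ proves the second. ∎

The columns of $G^{[i]}$ are Fourier coefficients of harmonics, so they also lie in the range of $\Sigma$.

### A.2 Regret of One Stage

Fix a stage and condition on the history before it. We always have $\varepsilon I\preceq Q\preceq2\beta I$. Since stage $j$ lasts at least $4^j$ rounds, we also have $\varepsilon\ge1/(2\sqrt T)$. Call $Q$ *accurate* if
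$$\tfrac1{2\beta}Q\preceq_{\rm h}H+\varepsilon I\preceq_{\rm h}2Q.$$
The initial weight $Q_0=I$ is accurate.

Multiply each $c_t$ by a smooth cutoff that equals $1$ on $\|z\|\le R_z+1$ and is supported in $\|z\|<R_z+2$. This changes neither the feedback nor the regret. Now $c_t$ and its first two derivatives are $O(1)$ everywhere.

Let $b(t)$ be the block containing $t$, and define
$$\bar z_t=z_t^K+\sum_{i=0}^{t-t_0}G^{[i]}Y_{t-i}\theta_{b(t-i)}.$$
Then $\|\bar z_t\|\le R_z$. Let $\mathcal F_t$ be generated by $(\zeta_s)_{s\le t}$. The parameter $\theta_b$ is determined by the end of block $b-2$. Hence $\theta_{b(t)}$ and $\bar z_t$ are $\mathcal F_{t-L}$-measurable, while $N_t\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F_{t-L}$. The matrices $G_t$ and $V_b$ are deterministic.

**Lemma 14 (Tracking).** For every $t$, $\ \mathbb P(\|N_t\|>1\text{ or }\|DN_t\|>1)\le T^{-20}$. For $t\in\mathcal T$,
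$$\mathbb E\|z_t-\bar z_t-N_t\|^2=O(T^{-10}).$$

*Proof.* Lemma 13(b) with $Q_1=\varepsilon I$ gives $\mathrm{tr}\,\Sigma_\infty\le d_xd_u/\Lambda$. The first claim is then a Gaussian tail bound.

The columns of $\Gamma(s)$ are harmonics, so $\Gamma=GD\Gamma$ on the circle. That is, $N_t^\infty=\sum_{i\ge0}G^{[i]}DN^\infty_{t-i}$. On the other hand, by (4),
$$z_t-\bar z_t=\sum_{i\le t-t_0}G^{[i]}\,\mathrm{clip}(DN_{t-i})+\sum_{i>t-t_0}G^{[i]}v_{t-i}.$$
Lemma 13(a) and the first claim show that $N_s-N_s^\infty$ and $\mathrm{clip}(DN_s)-DN_s$ have second moments $O(T^{-10})$. Finally, $t-t_0\ge L$ implies $\sum_{i>t-t_0}\|G^{[i]}\|=O(T^{-10})$. The triangle inequality in $L^2$ completes the proof. ∎

**Lemma 15 (Stage regret).** If $Q$ is accurate, the expected regret of the stage against any fixed $\theta^\star\in\mathcal K$ is $\tilde O(\tau(Q)/\varepsilon)$.

*Proof.* Block $0$ and any incomplete final block contribute $O(L)$. If the horizon cuts the stage short, replace $n$ by the index of the last complete block. We may assume $n\ge1$, so that $nL\le T$. Put
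$$\mathcal S=\sum_{b=1}^n\|\hat g_b\|^2_{V_b^{-1}},\qquad\mathrm{Mv}=\sum_{b=1}^n\|\theta_{b+1}-\theta_b\|.$$

**Variance.** Let $U_b=\sum_{t\in I_b}G_t^\top\Sigma^+G_t$. Since $|c_t|=O(1)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|\hat g_b\|^2_{V_b^{-1}}\lesssim L\,\mathrm{tr}(V_b^{-1}U_b).$$

Fix a vector $p$. Apply (5) and Lemma 13(c) to the input $Y_tp$ restricted to blocks $0,\dots,b$. During these blocks the response is $G_tp$. Block $0$ and the rounds after block $b$ contribute $O(L\|p\|^2)$ to the sum of its squared $Q$-norms, and $V_0$ absorbs this amount. Therefore
$$\bar U_b:=I+\sigma^2(U_1+\dots+U_b)\preceq O(1)\,V_b. \tag{9}$$
Using $\mathrm{tr}\big(\bar U_b^{-1}(\bar U_b-\bar U_{b-1})\big)\le\log\det\bar U_b-\log\det\bar U_{b-1}$, we obtain
$$\mathbb E\,\mathcal S\lesssim\frac L{\sigma^2}\log\det\bar U_n=\tilde O(L/\varepsilon). \tag{10}$$

**Newton step.** Nonexpansiveness of the projection gives
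$$\|\theta_{b+2}-\theta^\star\|_{V_b}^2\le\|\theta_{b+1}-\theta^\star\|_{V_b}^2-2\hat g_b^\top(\theta_{b+1}-\theta^\star)+\|\hat g_b\|_{V_b^{-1}}^2.$$
It also gives $\|\theta_{b+1}-\theta_b\|_{V_{b-1}}\le\|\hat g_{b-1}\|_{V_{b-1}^{-1}}$, where $\hat g_0=0$.

Since $V_b-V_{b-1}\preceq O(L)I$, we have $V_b\preceq O(1)V_{b-1}$. Hence $\sum_b\hat g_b^\top(\theta_b-\theta_{b+1})\lesssim\mathcal S$. Telescoping yields
$$\sum_{b=1}^n\Big[\hat g_b^\top(\theta_b-\theta^\star)-\tfrac12\|\theta_{b+1}-\theta^\star\|^2_{V_b-V_{b-1}}\Big]\lesssim\frac L\varepsilon+\mathcal S. \tag{11}$$
Since $V_b\succeq(L/\varepsilon)I$, we also have
$$L\cdot\mathrm{Mv}\le\sqrt{\varepsilon nL\,\mathcal S}\le\varepsilon nL+\mathcal S. \tag{12}$$

**Linearizing the cost.** Let $z_t^\star$ be the trajectory of $\theta^\star$. Put $\bar z_t^\star=z_t^K+G_t\theta^\star$ and $\delta_t=\bar z_t-\bar z_t^\star$. For $t\in\mathcal T$ we have $\|z_t^\star-\bar z_t^\star\|=O(T^{-10})$. When $\|N_t\|\le1$, the Hessian bounds give
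$$c_t(\bar z_t+N_t)-c_t(\bar z_t^\star+N_t)\le\nabla c_t(\bar z_t+N_t)^\top\delta_t-\tfrac12\|\delta_t\|_H^2,$$
$$c_t(\bar z_t^\star+N_t)-c_t(\bar z_t^\star)\le\nabla c_t(\bar z_t^\star)^\top N_t+\tfrac12\|N_t\|_{H'}^2.$$
Because $H'\preceq_{\rm h}2\beta Q$, Lemma 13(b) gives $\mathbb E\|N_t\|^2_{H'}=O(\varepsilon)$. Together with Lemma 14,
$$\mathbb E[c_t(z_t)-c_t(z_t^\star)]\le\mathbb E\big[\nabla c_t(\bar z_t+N_t)^\top\delta_t-\tfrac12\|\delta_t\|_H^2\big]+O(\varepsilon). \tag{13}$$

Write $\delta_t=G_t(\theta_{b(t)}-\theta^\star)+r_t$. The effect of each parameter change on $r_t$ decays geometrically, so $\sum_t\|r_t\|\lesssim\mathrm{Mv}$.

**The linear term.** The columns of $G_t$ lie in the range of $\Sigma$. So Gaussian integration by parts gives
$$\mathbb E\big[c_t(\bar z_t+N_t)\,G_t^\top\Sigma^+N_t\mid\mathcal F_{t-L}\big]=G_t^\top\,\mathbb E\big[\nabla c_t(\bar z_t+N_t)\mid\mathcal F_{t-L}\big].$$
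By (9), $\mathbb E\|G_t^\top\Sigma^+N_t\|^2=\tilde O(T^2)$. By Lemma 14 and Cauchy–Schwarz, replacing $c_t(\bar z_t+N_t)$ with $c_t(z_t)$ changes the estimator by $\tilde O(T^{-4})$ in expected norm. Hence
$$\mathbb E\sum_{t\in\mathcal T}\nabla c_t(\bar z_t+N_t)^\top\delta_t\le\mathbb E\sum_b\hat g_b^\top(\theta_b-\theta^\star)+\tilde O(1+\mathbb E\,\mathrm{Mv}). \tag{14}$$

**The quadratic term.** The sequence $\delta_t$ is the response to the bounded input $Y_t(\theta_{b(t)}-\theta^\star)$ on blocks $0,\dots,n$. By (5) and accuracy,
$$\sum_{t\in\mathcal T}\|\delta_t\|_H^2\ge\frac1{2\beta}\sum_{t\in\mathcal T}\|\delta_t\|_Q^2-O(\varepsilon nL+L).$$
All the vectors involved are bounded. So replacing $\delta_t$ with $G_t(\theta_{b(t)+1}-\theta^\star)$ on the right costs $O(L\cdot\mathrm{Mv})$, and
$$\sum_{t\in\mathcal T}\|\delta_t\|_H^2\ge\sum_b\|\theta_{b+1}-\theta^\star\|^2_{V_b-V_{b-1}}-O(\varepsilon nL+L+L\cdot\mathrm{Mv}). \tag{15}$$

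Sum (13) over $\mathcal T$, substitute (14) and (15), and apply (10)–(12). The expected regret is $\tilde O(\varepsilon nL+L/\varepsilon)=\tilde O(\tau(Q)/\varepsilon)$. ∎

### A.3 Learning the Curvature

**Lemma 16 (Accuracy is preserved).** If $Q_j$ is accurate and stage $j$ is completed, then $Q_{j+1}$ is accurate with probability $1-O(T^{-3})$.

*Proof.* Let $\bar N_t=(\Sigma^+)^{1/2}N_t$, which is a standard Gaussian vector in the range of $\Sigma$. Define
$$Z_t=c_t(\bar z_t+N_t)\big(\bar N_t\bar N_t^\top-\Sigma\Sigma^+\big).$$
Integrating by parts twice gives
$$\mathbb E[Z_t\mid\mathcal F_{t-L}]=\Sigma^{1/2}\,\mathbb E\big[\nabla^2c_t(\bar z_t+N_t)\mid\mathcal F_{t-L}\big]\,\Sigma^{1/2}.$$
By Lemma 14, the middle factor is within $O(T^{-20})$ of a matrix $\bar H_t$ with $H\preceq\bar H_t\preceq H'$. Let $\bar H$ be the average of $\bar H_t$ over $\mathcal T$.

Split $\mathcal T$ into its $L\le T$ residue classes modulo $L$. In each class, the $n$ matrices $Z_t-\mathbb E[Z_t\mid\mathcal F_{t-L}]$ are martingale differences. Their entries are conditionally sub-exponential with scale $O(1)$. By Bernstein's inequality for martingales and a union bound, every class average has norm $O(\log T/\sqrt n)$, with probability $1-T^{-3}$.

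By Lemma 14 and Markov's inequality, $\Sigma^{1/2}\hat H\Sigma^{1/2}$ is within $1/T$ of the average of the $Z_t$, with probability $1-O(T^{-4})$. The matrix $\bar H$ is feasible in step 5. So on both events,
$$\|\Sigma^{1/2}(\tilde H-\bar H)\Sigma^{1/2}\|\lesssim\log T/\sqrt n.$$

Now use Lemma 13(c), accuracy, and $\sigma^2\sqrt n\ge\Lambda$. For every harmonic $z$,
$$|z^*(\tilde H-\bar H)z|\lesssim\frac{\log T}{\Lambda}\,\|z\|^2_{H+\varepsilon I/2}.$$
The hidden constant does not depend on $C_\star$. For large $C_\star$, the left side is therefore at most $\frac12\|z\|^2_{H+\varepsilon I/2}$. Since $H\preceq\bar H\preceq_{\rm h}\beta H$,
$$\tfrac12\big(H+\tfrac\varepsilon2I\big)\preceq_{\rm h}Q_{j+1}\preceq_{\rm h}2\beta\big(H+\tfrac\varepsilon2I\big).\qquad∎$$

### A.4 Proof of Theorem 6

The adversary is oblivious, so the best $\theta^\star$ is deterministic. There are $O(\log T)$ stages, and the regret is always $O(T)$ in absolute value. By Lemma 16, the event that some weight is inaccurate contributes $O(1)$. Stage $0$ contributes $\tilde O(\tau(I))=\tilde O(1)$.

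Suppose that stage $j\ge1$ starts and that $Q_0,\dots,Q_j$ are accurate. Write $\varepsilon_j=2^{-j}$. Stage $j-1$ was completed, so $\tau(Q_{j-1})\le\varepsilon_{j-1}^2T$. Lemma 12 gives both $\tau(Q_j)\lesssim\tau(Q_{j-1})$ and $\tau(Q_j)\lesssim\tau(H+\varepsilon_jI)$. Therefore
$$\frac{\tau(Q_j)}{\varepsilon_j}\lesssim\min\Big\{\varepsilon_jT,\ \frac{\tau(H+\varepsilon_jI)}{\varepsilon_j}\Big\}\le\Psi_T(H).$$
Apply Lemma 15 conditionally at the start of each stage, and sum over the stages. ∎

## B Proof of Theorem 7

Choose $\varepsilon\in(0,1]$ such that, with $Q=H+\varepsilon I$ and $\tau=\tau(Q)$,
$$\min\{\varepsilon T,\tau/\varepsilon\}\ge\Psi_T(H)/2.$$
All LQR quantities below refer to this $Q$. We first find a linear statistic that no controller can change both quickly and cheaply.

**Lemma 17 (A slow statistic).** There are a complex vector $\ell$ with $\|\ell\|=O(1)$, a complex unit vector $\nu$, and numbers $\rho\in[0,1)$ and $|\omega|=1$ with the following properties. First, $\tau':=1/(1-\rho)\ge\gamma\tau/2$. Second, whenever $x_t=Ax_{t-1}+Bu_{t-1}$,
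$$\ell^*z_t=\rho\omega\,\ell^*z_{t-1}+\nu^*Pz_t. \tag{16}$$

*Proof.* If $\tau\le2/\gamma$, take $\rho=0$, $\omega=1$, any real unit vector $\nu$, and $\ell=P^\top\nu$.

Otherwise, let $\mu=\rho\omega$ be an eigenvalue of $A_F$ of largest modulus, with $\eta^*A_F=\mu\eta^*$ and $\eta\ne0$. Put $\nu^*=\eta^*B\Omega^{-1/2}$. Then for all $z$,
$$\eta^*(Ax+Bu)=\mu\,\eta^*x+\nu^*Pz.$$
Setting $u=KCx$ shows that $\|\eta^*(A_K-\mu I)\|\lesssim\|\nu\|$. Since $|\mu|\ge1-\gamma/2$, the Neumann series gives $\|(A_K-\mu I)^{-1}\|\le2\kappa/\gamma$. So $\|\eta\|\lesssim\|\nu\|$, and in particular $\nu\ne0$. Normalize so that $\|\nu\|=1$, and take $\ell^*=\eta^*[A\ \ B]$. ∎

Let $\lambda_1,\lambda_2\in(0,1]$ be sufficiently small inverse polynomials in the problem parameters. Set
$$a=\lambda_1\sqrt\varepsilon,\qquad T'=\min\Big\{T,\ \Big\lfloor\frac{\lambda_2\tau'}{\varepsilon^2\log T}\Big\rfloor\Big\}.$$
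Since $\Psi_T(H)\ge\sqrt T$, for $T\ge T_0$ we have $a^2T'\gtrsim\Psi_T(H)/\log T$ and $\varepsilon T'\ge1$. It therefore suffices to force regret $a^2T'-O(1)$.

**The disturbances.** Let $z^0=E(\bar\omega)\nu$. By (8), $\|z^0\|_Q=1$, and so $\|z^0\|\le\varepsilon^{-1/2}$. Applying (16) to the trajectory $\omega^tz^0$ gives $\ell^*z^0=\tau'$. Thus
$$\mathrm{Re}\big(\bar\omega^t\ell^*\,\mathrm{Re}(\omega^tz^0)\big)=\tfrac12\tau'+\tfrac12\mathrm{Re}\big(\bar\omega^{2t}\ell^*\overline{z^0}\big). \tag{17}$$
Multiplying $\ell,\nu,z^0$ by $\sqrt{-1}$ preserves (16) and reverses the sign of the last term. So we may assume that this term has a nonnegative sum over $t\le T'$.

The vectors $a\,\mathrm{Re}(\omega^tDz^0)$ have norm $O(\lambda_1)$. They span a space of dimension at most $\min\{2,d_u\}\le d_y$. Hence there are a matrix $J$ with $\|J\|\le1$ and vectors $e_t$ of norm $O(\lambda_1)$ such that
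$$Je_t=a\,\mathrm{Re}(\omega^tDz^0)\qquad(t\le T').$$
Set $e_t=0$ for $t>T'$, and set $w_t=-BKe_t$ for all $t$. Then $y_t^K=e_t$ and $z_t^K=(0,Ke_t)$.

**The costs.** Let $\chi$ be a uniformly random sign. Let $W_0=0$ and $W_t=\rho W_{t-1}+\xi_t$, where the $\xi_t$ are independent centered Gaussians of variance $\varsigma^2=1/(32\tau'\log T)$. For $t\le T'$ define
$$c_t(z)=\tfrac12\|z-z_t^K\|_H^2-\chi\,\frac{4a}{\tau'}\,\mathrm{Re}\big(\bar\omega^t\ell^*(z-z_t^K)\big)+W_t.$$
For $t>T'$ define $c_t(z)=\frac12\|z\|_H^2$.

We have $\mathrm{Var}(W_t)\le1/(32\log T)$, so $\max_t|W_t|\le\frac12$ with probability at least $1-2T^{-3}$. On this event, for small $\lambda_1$, the disturbances are admissible and all the costs lie in $\mathcal C(H,H)$.

The offsets $W_t$ cancel in the regret, which is always $O(T)$ in absolute value. So the complementary event changes the expected regret by $O(1)$. We may therefore analyze the unconditioned Gaussian process, letting the controller play $v_t=0$ on any history where it is undefined.

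**The comparator.** Consider the policy with $M^{[0]}=\chi J$ and all other matrices zero. Its response is $\chi a\,\mathrm{Re}(\omega^tz^0)\,\mathbf 1\{t\le T'\}$, up to transients whose norms sum to $O(1)$. By (17) and $\|z^0\|_H\le1$, its total cost, excluding the offsets, is at most $\frac12a^2T'-2a^2T'+O(1)$.

Let $\tilde z_t=z_t-z_t^K$ be the controller's response. Define
$$q_t=\frac{4a}{\tau'}\mathrm{Re}(\bar\omega^t\ell^*\tilde z_t),\qquad Z=\sum_{t\le T'}q_t,\qquad\mathcal E=\sum_{t\le T'}\|\tilde z_t\|_H^2,\qquad\mathcal D=\sum_{t\le T'}\|P\tilde z_t\|^2.$$
Then
$$\mathrm{Regret}_T\ge\tfrac12\mathcal E-\chi Z+\tfrac32a^2T'-O(1). \tag{18}$$
Summing (6) along $\tilde z$, which is bounded by Assumption 3, gives $\mathcal D\le\mathcal E+O(\varepsilon T')$.

**Information.** By (16), with $q_0=0$,
$$\Delta_t:=q_t-\rho q_{t-1}=\frac{4a}{\tau'}\mathrm{Re}(\bar\omega^t\nu^*P\tilde z_t).$$
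It follows that $|Z|\le\tau'\sum_{t\le T'}|\Delta_t|\le4a\sqrt{T'\mathcal D}$.

The disturbances are deterministic. So $y_t$, $\tilde z_t$ and $q_t$ are determined by the controller's own actions, and the feedback is equivalent to $o_t=W_t-\chi q_t$. It satisfies
$$o_t-\rho o_{t-1}=\xi_t-\chi\Delta_t.$$
Let $\mathbb P_\pm$ be the joint law of the controller's random seed and $o_1,\dots,o_{T'}$, given $\chi=\pm1$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\pm\,\|\,\mathbb P_\mp)=\frac2{\varsigma^2}\,\mathbb E_\pm\sum_{t\le T'}\Delta_t^2\le\frac{1024\,a^2\log T}{\tau'}\,\mathbb E_\pm\mathcal D.$$

The quantity $\mathsf h^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$ is at most each of these two divergences, and hence at most their average. By Cauchy–Schwarz,
$$\mathbb E[\chi Z]=\tfrac12(\mathbb E_+Z-\mathbb E_-Z)\le\mathsf h\sqrt{\mathbb EZ^2}\le128\,a^2\sqrt{\frac{T'\log T}{\tau'}}\;\mathbb E\mathcal D\le128\sqrt{\lambda_2}\,\big(\mathbb E\mathcal E+O(a^2T')\big).$$
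For small $\lambda_2$, the right side is at most $\frac12\mathbb E\mathcal E+\frac12a^2T'$. By (18), the expected regret is at least $a^2T'-O(1)$. Some realization of $(\chi,W)$ with $\max_t|W_t|\le\frac12$ attains such a bound, and it defines the required oblivious instance. ∎

## C Proofs of Theorem 9 and Corollary 10

In this appendix the constants may depend on the system and on $H$, but not on $\varepsilon\in(0,1]$ or on the point $\omega$ of the unit circle.

### C.1 Proof of Theorem 9

Let $Q=H+\varepsilon I$. We compute $\Phi(\omega)=\det\big(\mathcal R(\omega)^*\mathcal R(\omega)+\varepsilon I\big)$ in two ways.

**Through the closed-loop poles.** For $z=(x,u)$, let $r=Ax+Bu-\omega x$. The harmonic $z'=G(\bar\omega)Dz$ satisfies $\|z-z'\|\lesssim\|r\|$, because $(\omega I-A_K)^{-1}$ is bounded. By (8) and the boundedness of $Q$ and $P$,
$$z^*(\mathcal R^*\mathcal R+\varepsilon I)z=\|r\|^2+\|z\|_Q^2\asymp\|r\|^2+\|Pz\|^2.$$
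In the coordinates $(x,u-Fx)$, the square linear map $z\mapsto(r,Pz)$ is block triangular, with diagonal blocks $A_F-\omega I$ and $\Omega^{1/2}$. Therefore
$$\Phi(\omega)\asymp\det\Omega\cdot\prod_i|\omega-\mu_i|^2.$$

**Through the zeros.** The factors $U,V$ of the Smith form and their inverses are bounded on the circle. So $\Phi(\omega)\asymp\prod_i(|p_i(\omega)|^2+\varepsilon)$.

List the unit-circle roots of the nonzero $p_i$, with their multiplicities, as pairs $(\omega_l,k_l)$. A point is listed once for each $p_i$ of which it is a root. Let $r_0$ be the number of zero polynomials, and put $\tilde\mu_l=(1-\varepsilon^{1/(2k_l)})\,\omega_l$. Since $|\omega-\tilde\mu_l|\asymp|\omega-\omega_l|+\varepsilon^{1/(2k_l)}$,
$$\Phi(\omega)\asymp\varepsilon^{r_0}\prod_l\big(|\omega-\omega_l|^{2k_l}+\varepsilon\big)\asymp\varepsilon^{r_0}\prod_l|\omega-\tilde\mu_l|^{2k_l}.$$

**Comparison.** The two formulas show that the modulus of
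$$f(s)=\frac{\prod_l(1-\tilde\mu_ls)^{k_l}}{\prod_i(1-\mu_is)}$$
varies over the circle by a factor that is bounded uniformly in $\varepsilon$. Pad the shorter of the two lists with zeros so that they have equal length, counting multiplicities. Applying Lemma 11(c) to $f$ and to $1/f$ gives
$$\tau(Q)\asymp\max\Big\{1,\ \max_l\frac1{1-|\tilde\mu_l|}\Big\}=\varepsilon^{-1/(2k)}.$$

The two terms in (3) now balance at $\varepsilon=T^{-2k/(4k+1)}$, or at $\varepsilon=T^{-1/2}$ if $k=\infty$. This gives the formula for $\Psi_T(H)$. The last claim follows from Theorems 6 and 7. ∎

### C.2 Proof of Corollary 10

**Case 1.** The set of unit harmonics is compact, so $I\preceq_{\rm h}\beta H$ for some $\beta\ge1$. Thus $(H,I)$ is $\beta$-matched. The matrix $\mathcal R(\omega)$ is injective on the whole circle, so $k(H)=\infty$. Theorem 9 gives the claim.

**Case 2.** Let $z^0=(x^0,u^0)\in\ker H$ be a nonzero harmonic at $\omega$. Since $B$ is injective, every nonzero harmonic has a nonzero state component. We can arrange one of two situations:

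- (i) $\omega$ and $z^0$ are real.
- (ii) $\omega$ is not real, and $x^0$ and $\overline{x^0}$ are linearly independent.

Indeed, if $\omega$ is real, pass to a nonzero real or imaginary part of $z^0$. If $\omega$ is not real and (ii) fails, scale so that $x^0$ is real. Then
$$\mathrm{Re}\,z^0+\frac{1-\mathrm{Re}\,\omega}{\mathrm{Im}\,\omega}\,\mathrm{Im}\,z^0$$
is a nonzero real harmonic at $1$ that lies in $\ker H$.

Let $H_1$ be the orthogonal projection onto the complement of $\mathrm{span}\{z^0,\overline{z^0}\}$. It is real, and $H\preceq H_1\preceq I$. Let $\mathcal R_1$ be its Rosenbrock matrix. Write $z=\alpha z^0+\alpha'\overline{z^0}+H_1z$, omitting $\alpha'$ in situation (i). For $|\omega'|=1$,
$$\|\mathcal R_1(\omega')z\|\asymp|\alpha|\,|\omega-\omega'|+|\alpha'|\,|\bar\omega-\omega'|+\|H_1z\|.$$

So as $\omega'\to\omega$, the smallest singular value of $\mathcal R_1(\omega')$ is of order $|\omega'-\omega|$. By the Smith form, it is also of order $\min_i|p_i(\omega')|$. Hence some $p_i$ has a simple root at $\omega$, and $k(H_1)=1$. Since $\mathcal C(H_1,H_1)\subseteq\mathcal C(H,I)$, Theorems 7 and 9 give the lower bound $\tilde\Omega(T^{3/5})$. ∎
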